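# Hierarchical Maximum Entropy without the Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of $T$ related densities on a finite space when the hierarchy relating them is unknown. Hierarchical maximum entropy has an $\ell_1$ performance guarantee for a hierarchy supplied in advance. We give a polynomial-time maximum entropy estimator that receives no groups, yet meets this guarantee for all hierarchies at once within a factor $T^{1/4}$, up to logarithms and an additive term. The additive term is proportional to a density ratio and grows only polylogarithmically with the sample sizes. The features need only be bounded, the model may be misspecified, and the groups need not be separated. By comparison, fitting each density alone loses a factor $T^{1/2}$. Under a bipartite planted clique conjecture, the exponent $1/4$ is optimal for polynomial-time estimators, even when the hierarchy is a single split into two halves. Without a limit on computation, a logarithmic factor and an additive $O(T\ln T)$ suffice.

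## 1. Introduction

Related estimation problems are best solved together, provided that we know how they are related. Dudík, Blei and Schapire (2007) made this precise for density estimation. Their method, *hierarchical maximum entropy* (HME), takes several datasets, called classes, and a family of groups of classes. In its guarantee, an effect shared by a group is learned at the rate of the group's pooled sample.

The guarantee is only as good as the groups. Consider their application, the modeling of species distributions. A taxonomy places all birds together, but a mountain bird may respond to climate more like a mountain fern than like a lowland bird. The most useful hierarchy may be one that nobody has written down. We therefore ask how much is lost when the estimator is given no hierarchy and must compete with the best one.

With $T$ classes, fitting each class separately (Dudík et al., 2004) inflates the cost of a group $k$ in the HME bound by up to $\sqrt{|k|}$, which can be $\sqrt T$. Running HME on every hierarchy takes exponential time. We show that, up to logarithms and the additive terms described below, the right factor for polynomial-time estimators is

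$$\min\{\sqrt{|k|},\;T^{1/4}\},$$

where optimality is conditional on a planted clique conjecture. Throughout, the loss is the sum of the relative entropies of the classes, weighted by their sample sizes.

Our main result, Theorem 5, attains this factor for every hierarchy simultaneously, whatever its depth or shape. Like the HME bound, it allows arbitrary bounded features, has leading constant one, and is polylogarithmic in the number of features. It has an additive term of order $\kappa rT$, up to logarithms. Here $r$ is essentially the number of groups, capped at $\sqrt T$, and $\kappa$ bounds the ratio of any true density to any competing density.

Theorem 8 shows that, under a bipartite planted clique conjecture, the factor cannot be improved by any power of $T$ at any polynomial group size. Theorem 6 shows that the obstacle is computational: an inefficient estimator loses only a logarithmic factor and an additive $O(T\ln T)$. In this sense, a correct taxonomy mainly saves computation.

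Learning the groups along with the tasks is an established theme of multitask learning (Jacob et al., 2008). Guarantees for clustered tasks (Duan & Wang, 2023; Chen & Mukherjee, 2026), for efficient sparse reduced-rank regression (Bunea et al., 2012; Ma et al., 2020), and for shared subspaces (Cai et al., 2026) rely on conditions on curvature, design or signal strength. For arbitrary features, the best polynomial-time factor we know of is $\sqrt T$. Joint $\ell_1/\ell_2$ regularization (Lounici et al., 2011) does not improve this exponent, because its penalty must dominate the noise of all $T$ classes.

The closest results concern sparse clustering of isotropic Gaussian mixtures (Jin et al., 2017; Brennan & Bresler, 2020; Löffler et al., 2022; Even et al., 2025). There, efficient clustering of $T$ points needs a signal of about $T^{-1/4}$ per relevant coordinate. This is the origin of our exponent, and our lower bound adapts reductions from that literature. The main new point is that the exponent is attainable with correlated features, misspecification and nested groups, where recovering the groups may be impossible.

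Our estimator makes no attempt to recover them. It replaces all group constraints by one semidefinite constraint, related to the sparse PCA relaxation of d'Aspremont et al. (2007). The use of a spectral bound to control all subsets of the data at once also appears in Charikar et al. (2017). We then repeat the fit, using clipped log ratios of the current estimates as new features.

Section 2 describes the estimator, and Section 3 analyzes one round of it. Section 4 proves the main guarantee. Section 5 treats unlimited computation, and Section 6 proves the lower bounds.

## 2. Maximum Entropy with Unknown Groups

Let $\mathcal X$ be a finite sample space with uniform distribution $u$, and let $\mathcal F$ be a set of $d$ features $f:\mathcal X\to[0,1]$. The Gibbs distribution with parameter $\lambda\in\mathbb R^{\mathcal F}$ is $q_\lambda(x)\propto\exp\{\sum_f\lambda_ff(x)\}$. We write $p[h]=\sum_xp(x)h(x)$, also when $p$ is a signed measure.

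The classes are $\mathcal Y=\{1,\dots,T\}$. Class $y$ has $m_y\ge1$ samples from an arbitrary distribution $\pi_y$, and all samples are independent. Put $m_k=\sum_{y\in k}m_y$ for $k\subseteq\mathcal Y$, and assume $m=m_{\mathcal Y}\ge2$. The loss of $p=(p_y)$ is

$$\mathcal L(p)=\sum_y m_y\,\mathrm{RE}(\pi_y\,\|\,p_y),$$

where RE is relative entropy.

A family $\mathcal K$ of groups is an *interval family* if some ordering of the classes makes every group an interval. Every tree hierarchy is an interval family, as a depth-first ordering shows. So are some overlapping families, such as ranges of body mass.

A *model* consists of an interval family $\mathcal K$, group effects $\eta_k\in\mathbb R^{\mathcal F}$, and individual effects $\zeta_y\in\mathbb R^{\mathcal F}$. It defines

$$\lambda_y=\zeta_y+\sum_{k\ni y}\eta_k,\qquad q_y=q_{\lambda_y},\qquad \Omega=\sum_y\sqrt{m_y}\,\|\zeta_y\|_1+\sum_{k\in\mathcal K}\sqrt{m_k}\,\|\eta_k\|_1 .$$

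Suppose HME is given $\mathcal K$, with class importance proportional to sample size. Theorem 3 of Dudík et al. (2007) then bounds its loss by $\mathcal L(q)+O(\sqrt{\ln(2Td/\delta)})\,\Omega$ with probability $1-\delta$. Our bound will involve

$$\Omega_*=\sum_y\sqrt{m_y}\,\|\zeta_y\|_1+\sum_{k\in\mathcal K}\omega(|k|)\sqrt{m_k}\,\|\eta_k\|_1,\qquad \omega(s)=\min\{\sqrt s,\,T^{1/4}\}.$$

Note that $\Omega_*\le T^{1/4}\Omega$. We fix $\delta\in(0,1)$ and set $L=\ln(8md|\mathcal X|/\delta)$. The symbol $\lesssim$ hides absolute constants, and running times count real arithmetic operations.

**Rounds.** The estimator runs for $R=\lceil\log_2m\rceil$ rounds. A class with $m_y<R$ receives the estimate $u$. Such classes contribute at most $TR\ln|\mathcal X|\lesssim TL^2$ to the loss. Until the end of Section 4 we remove them from $\mathcal Y$ and from all groups, keeping the original values of $m$ and $T$.

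Every other class uses a fresh batch of $n_y=\lfloor m_y/R\rfloor$ samples in each round, so that $m_y/n_y\lesssim L$. We write $\tilde\pi_y$ for the empirical distribution of the current batch. The estimates start at $p_y=u$ and always satisfy $p_y\ge u/m$.

**Features.** Add a dummy class $0$ with $p_0=u$. For $a,b\in\mathcal Y\cup\{0\}$, the function $g_{ab}=\ln(p_a/p_b)$ takes values in $[-L,L]$. Let $g^\tau_{ab}$ be this function clipped to $[-\tau,\tau]$. The feature set $\mathcal G$ of the round consists of the constant $1$, the features in $\mathcal F$, and all functions

$$g_{ab}^\tau/\tau\quad\text{and}\quad(g_{ab}-g_{ab}^\tau)/L,\qquad \tau\in\{L2^{-j}:0\le j\le\lceil\log_2(mL)\rceil\}.$$

All members of $\mathcal G$ take values in $[-1,1]$.

**Constraints.** For distributions $w=(w_y)$, put $\bar w_y=(1-1/m)w_y+u/m$. Define vectors $e_y$ and a matrix $V$, indexed by $\mathcal G$, by

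$$e_y(h)=\tilde\pi_y[h]-w_y[h],\qquad V(h,h')=\sum_y\tilde\pi_y[hh'].$$

With $c$ a sufficiently large absolute constant, we solve the following problem over $w$ and a symmetric matrix $E$:

$$\mathcal P:\quad\min\ \Psi(w)=\sum_ym_y\,\mathrm{RE}(\bar w_y\,\|\,p_y)$$

subject to

$$|e_y(h)|\le c\Big(\sqrt{L\,\tilde\pi_y[h^2]/n_y}+L/n_y\Big)\quad\text{for all }y\in\mathcal Y,\ h\in\mathcal G,\tag{1}$$

$$\sum_yn_y\,e_ye_y^\top\preceq V+E,\qquad\max_{h,h'}|E(h,h')|\le cL\sqrt T.\tag{2}$$

We find a feasible $w$ whose objective is within $1/(4m^2|\mathcal X|)$ of the optimum, and replace $p$ by $\bar w$. If the solver fails within its polynomial time limit, we keep $p$. The output $\hat p$ is the estimate after round $R$.

In the first round, $\mathcal P$ maximizes the weighted entropy of $\bar w$. Later rounds use the previous estimate as the default distribution, as in generalized maxent (Dudík & Schapire, 2006). Eq. (1) is the usual constraint on individual classes. Eq. (2) takes the place of the group constraints. It says that in no direction do the residuals vary across classes much more than sampling noise would allow.

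## 3. Feasibility and Progress

We first show that the true distributions are feasible, and that every feasible point is close to them. Let

$$\|h\|=\max_y\pi_y[h^2]^{1/2},\qquad \nu_y=\pi_y-w_y .$$

**Lemma 1.** *With probability at least $1-\delta$, the following holds in every round. The choice $w=\pi$ satisfies (1) and (2) with $c/2$ in place of $c$. Moreover, every feasible $w$ satisfies*

$$|\nu_y[h]|\lesssim\sqrt{L/n_y}\,\|h\|+L/n_y\qquad\text{for all }y\in\mathcal Y,\ h\in\mathcal G,\tag{3}$$

$$\Big(\sum_yn_y\,\nu_y[g]^2\Big)^{1/2}\lesssim\sqrt T\,\|g\|+\sqrt L\,T^{1/4}\|\alpha\|_1\qquad\text{for all }g=\sum_{h\in\mathcal G}\alpha_hh.\tag{4}$$

*Proof.* Condition on the earlier rounds, which fixes $\mathcal G$. Over all rounds we use $e^{O(L)}$ concentration inequalities. By increasing absolute constants, each can be made to fail with probability at most $e^{-C'L}$, for any fixed $C'$. A union bound then applies.

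Let $\xi_y=\tilde\pi_y-\pi_y$. Since $h^4\le h^2$, Bernstein's inequality bounds both $|\xi_y[h]|$ and $|\xi_y[h^2]|$ by a constant times $\sqrt{L\pi_y[h^2]/n_y}+L/n_y$. The second bound shows that $\tilde\pi_y[h^2]+L/n_y$ and $\pi_y[h^2]+L/n_y$ agree within a constant factor. The first then gives (1) for $\pi$, and the triangle inequality gives (3).

Next, let

$$Z_y(h,h')=n_y\,\xi_y[h]\,\xi_y[h']-\tilde\pi_y[hh'].$$

Its mean is $-\pi_y[h]\pi_y[h']$, so $\mathbf EZ_y\preceq0$. By Hoeffding's inequality, $\sqrt{n_y}\,\xi_y[h]$ is sub-Gaussian with an absolute constant. Hence the entries of $Z_y$ are subexponential with an absolute constant. They are also independent across $y$.

By Bernstein's inequality for subexponential variables (Vershynin, 2018, Section 2.8), the entries of $E_0=\sum_y(Z_y-\mathbf EZ_y)$ are $O(\sqrt{TL}+L)$. Since $\sum_yZ_y\preceq E_0$, the pair $(\pi,E_0)$ satisfies (2).

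Finally, Hoeffding's inequality puts $V(h,h')$ within $O(\sqrt{TL})$ of $\sum_y\pi_y[hh']$. Evaluating (2) at the vector $\alpha$ therefore gives, for every feasible $w$,

$$\sum_yn_y\big(\tilde\pi_y[g]-w_y[g]\big)^2\le T\|g\|^2+O(L\sqrt T)\,\|\alpha\|_1^2 .$$

Applying this to both $w$ and $\pi$ yields (4). ■

We work on the event of Lemma 1 until the end of Section 4. On this event $\mathcal P$ is solvable in polynomial time. Its objective is convex and has polynomially bounded derivatives. By a Schur complement, (2) is a linear matrix inequality.

The feasible set is bounded and contains a ball of inverse polynomial radius in its affine hull. As the center we can take $((1-\epsilon)\pi+\epsilon u,\;E_0+I)$ for a small inverse polynomial $\epsilon$. The ellipsoid method therefore finds a feasible point of the required accuracy (Grötschel et al., 1988).

The next lemma is an approximate form of the Pythagorean inequality of Csiszár (1975). From now on, $w$ is the solution found in the round, and

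$$P=\sum_ym_y\,\mathrm{RE}(w_y\,\|\,p_y).$$

**Lemma 2.** $\mathcal L(\bar w)\le\mathcal L(p)-P+4$.

*Proof.* Let $\psi(t)=\Psi(w+t(\pi-w))$ for $t\in[0,1]$, and let $K=2m^2|\mathcal X|$. Every smoothed probability is at least $1/(m|\mathcal X|)$, so $\psi''\le K$. The whole segment is feasible, and hence

$$-\frac1{2K}\le\psi(1/K)-\psi(0)\le\frac{\psi'(0)}K+\frac1{2K}.$$

Thus $\psi'(0)\ge-1$. Since $\psi'(0)=(1-1/m)\sum_ym_y\nu_y[\ln(\bar w_y/p_y)]$, this last sum is at least $-2$. Using $\bar w_y\ge(1-1/m)w_y$, we obtain

$$\mathcal L(p)-\mathcal L(\bar w)=\sum_ym_y\pi_y\Big[\ln\frac{\bar w_y}{p_y}\Big]\ge\sum_ym_yw_y\Big[\ln\frac{\bar w_y}{p_y}\Big]-2\ge P+m\ln\Big(1-\frac1m\Big)-2\ge P-4.\quad■$$

## 4. Performance Guarantees

By Lemma 2, it remains to show that $P$ is large whenever some model is much better than $p$. Fix a model and a round, and define

$$D_y=\ln(q_y/p_y),\qquad Q=\sum_ym_y\,\mathrm{RE}(w_y\,\|\,q_y).$$

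For the dummy class, put $\lambda_0=0$, $q_0=u$ and $D_0=0$. Then

$$\mathcal L(p)-\mathcal L(q)=\sum_ym_y\pi_y[D_y]=\sum_ym_y\nu_y[D_y]+P-Q.\tag{5}$$

We must bound the sum on the right. Applying (4) directly to a group effect would lose the factor $\sqrt T$ in its first term. We need functions whose norm $\|\cdot\|$ shrinks as $p$ improves, and whose coefficients are small when two classes are close relatives. Clipping turns the differences $D_a-D_b$ into such functions.

**Lemma 3.** *Let $a,b\in\mathcal Y\cup\{0\}$, and let $v\subseteq\mathcal Y$ be nonempty. Put $\chi_v=1$ if $|v|=1$, and $\chi_v=\sqrt T$ otherwise. Then*

$$\sum_{y\in v}m_y\big|\nu_y[D_a-D_b]\big|\lesssim L\sqrt{m_v}\,\Big(\chi_v\|D_a-D_b\|+\omega(|v|)\,\|\lambda_a-\lambda_b\|_1\Big)+L^3|v| .$$

*Proof.* Let $B=\|\lambda_a-\lambda_b\|_1$, $g=g_{ab}$ and $g^*=\ln(q_a/q_b)$. The log normalizers of $q_a$ and $q_b$ differ by at most $B$. So $g^*$ is a combination of members of $\mathcal G$ with coefficients of $\ell_1$ norm at most $2B$, and $|g^*|\le2B$.

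Let $\tau$ be the smallest clipping level that is at least $\min\{2B,L\}$. Then $\tau\le4B+1/m$. At every point, $g^\tau$ lies between $g$ and $g^*$. Indeed, clipping can change $g$ only if $\tau<L$, and in that case $|g^*|\le\tau$. Hence in the decomposition

$$\Delta=D_a-D_b=g^*-g=\Delta'-\Delta'',\qquad\Delta'=g^*-g^\tau,\quad\Delta''=g-g^\tau,$$

both $|\Delta'|$ and $|\Delta''|$ are at most $|\Delta|$ pointwise.

Since $\Delta''/L\in\mathcal G$ and $m_y/n_y\lesssim L$, Eq. (3) gives

$$m_y|\nu_y[\Delta'']|\lesssim L\sqrt{m_y}\,\|\Delta\|+L^3.$$

The sum over $v$ is within the claimed bound, because $\sum_{y\in v}\sqrt{m_y}\le\sqrt{|v|m_v}\le\chi_v\sqrt{m_v}$.

The function $\Delta'$ has coefficients of $\ell_1$ norm at most $B'=6B+1/m$. Suppose first that $|v|\le\sqrt T$. Eq. (3) and the trivial bound $|\nu_y[h]|\le2$ give $|\nu_y[h]|\lesssim\sqrt{L/n_y}$ for all $h\in\mathcal G$. Therefore

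$$\sum_{y\in v}m_y|\nu_y[\Delta']|\lesssim LB'\sqrt{|v|m_v}=LB'\,\omega(|v|)\sqrt{m_v}.$$

If instead $|v|>\sqrt T$, then Cauchy–Schwarz and (4) give

$$\sum_{y\in v}m_y|\nu_y[\Delta']|\lesssim\sqrt{Lm_v}\,\Big(\sqrt T\,\|\Delta\|+\sqrt L\,T^{1/4}B'\Big).$$

In both cases the term $1/m$ in $B'$ contributes $O(L)$. ■

We now chain these differences along a balanced tree. The tree depends on the model and is used only in the analysis. Let

$$r=\min\{|\mathcal K|+1,\sqrt T\},\qquad S_v=\sum_{y\in v}m_y\|D_y\|^2 .$$

**Lemma 4.** $\displaystyle\sum_ym_y\nu_y[D_y]\lesssim L^2\sqrt{rTS_{\mathcal Y}}+L^3\Omega_*+L^4T$.

*Proof.* Partition the classes into $O(L)$ sets, in each of which the sample sizes lie in a range $[n,2n)$. By Cauchy–Schwarz, it suffices to prove for each such set $Y$ that

$$\sum_{y\in Y}m_y\nu_y[D_y]\lesssim L^{3/2}\sqrt{rTS_Y}+L^2\Omega_*+L^4|Y|.\tag{6}$$

*The tree.* Order $Y$ so that the groups meet it in intervals. Say that a set $A$ *splits* $v$ if $v$ has members both inside and outside $A$. Cut $Y$ into at most $2r$ consecutive *blocks* as follows.

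- If $|\mathcal K|+1\le\sqrt T$, cut at both ends of every group. Then no group splits a block.
- Otherwise, use at most $\lceil\sqrt T\rceil$ blocks, each of size at most $\lceil\sqrt T\rceil$.

Build a balanced binary tree whose leaves are the blocks, in order. It has at most $4r$ nodes and $O(L)$ levels. Identify a node $v$ with the set of classes below it, and write $v'$ for its parent.

Draw a representative $y_v$ uniformly from each node $v$. When $v$ is the root, set $y_{v'}=0$. For a class $y$ in block $b$,

$$D_y=(D_y-D_{y_b})+\sum_{v\ni y}(D_{y_v}-D_{y_{v'}}).$$

The left side of (6) thus breaks into one *class term* for each $y$ and one *node term* for each $v$. We apply Lemma 3 to these terms, with the sets $\{y\}$ and $v$ respectively, and average over the representatives. The additive terms of Lemma 3 total $O(L^4|Y|)$.

*Terms involving $\|D_a-D_b\|$.* Sample sizes in $Y$ agree within a factor of two, so $\sqrt{m_v}\,\mathbf E\|D_{y_v}\|\le\sqrt{2S_v}$. Also $m_v\le m_{v'}$, and each node has at most two children. Up to a constant, the node terms therefore contribute at most

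$$L\sqrt T\sum_v\sqrt{S_v}\le L\sqrt T\,\Big(4r\sum_vS_v\Big)^{1/2}\lesssim L^{3/2}\sqrt{rTS_Y}.$$

The class terms contribute at most a constant times $L\sqrt n\sum_{y\in Y}\|D_y\|\le L\sqrt{TS_Y}$.

*Terms involving $\|\lambda_a-\lambda_b\|_1$.* Let $A$ range over the groups and the singletons, and regard $\zeta_y$ as the effect $\eta_A$ of $A=\{y\}$. Then $\|\lambda_a-\lambda_b\|_1$ is at most the sum of $\|\eta_A\|_1$ over those $A$ that contain exactly one of $a$ and $b$.

Put $\phi(s)=\omega(s)\sqrt s$. This function is increasing, and $\phi(s)/s$ is nonincreasing. Say that a term with set $v$ and pair $(a,b)$ *charges* $\phi(|v|)$ to every $A$ containing exactly one of $a$ and $b$. Each unit charged to $A$ costs $O(L\sqrt n\,\|\eta_A\|_1)$.

Fix $A$, and let $s=|A\cap Y|$. For every node $v$,

$$\phi(|v|)\Pr(y_v\in A)=\frac{\phi(|v|)}{|v|}\,|A\cap v|\le\phi(|A\cap v|)\le\phi(s).$$

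Since $\phi(|v|)\le\phi(|v'|)$, a node term charges at most $2\phi(s)$ in expectation. It charges nothing unless $v$ is the root or $A$ splits $v'$. An interval splits at most two nodes on each level. So the node terms together charge $O(L)\phi(s)$.

Class terms charge $A$ only in the blocks that $A$ splits, of which there are at most two. In such a block $b$, the expected charge is at most $2|A\cap b|$. Either $A$ is a singleton, or the blocks were formed by the second rule. In both cases

$$|A\cap b|\le\min\{s,2\sqrt T\}\le2\phi(s).$$

The total cost of $A$ is therefore $O(L^2\sqrt n\,\phi(s)\|\eta_A\|_1)$. Since $ns\le m_A$, we have $\sqrt n\,\phi(s)\le\omega(|A|)\sqrt{m_A}$. Summing over $A$ gives $O(L^2\Omega_*)$ and proves (6). ■

The additive term of our guarantee depends on the density ratio

$$\kappa=\max_{x,y,y'}\frac{\pi_{y'}(x)}{q_y(x)}\ge1 .$$

For example, $\kappa\le b^2$ if all true and competing densities are within a factor $b$ of uniform. The estimator does not need to know $\kappa$.

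**Theorem 5.** *The estimator of Section 2 runs in time polynomial in $m$, $d$, $|\mathcal X|$ and $\ln(1/\delta)$. There is an absolute constant $C$ such that, for all distributions $\pi_y$ and all features with values in $[0,1]$, with probability at least $1-\delta$, simultaneously for all models,*

$$\mathcal L(\hat p)\le\mathcal L(q)+CL^3\,\Omega_*+CL^6\,\kappa\,T\min\{|\mathcal K|+1,\sqrt T\}.$$

*In particular, the bound holds with $T^{1/4}\Omega$ in place of $\Omega_*$.*

*Proof.* The event of Lemma 1 does not depend on the model. Fix a model and a round.

Let $H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Recall that $H$ is a metric and that $H^2\le\mathrm{RE}$. We have $D_y\le L$, because $p_y\ge u/m$. For every $t\le L$ we also have $|1-e^{-t/2}|\ge|t|/(2+L)$. Hence

$$\|D_y\|^2\le\kappa\,q_y[D_y^2]\le\kappa(2+L)^2\,q_y\big[(1-e^{-D_y/2})^2\big]=\kappa(2+L)^2H^2(p_y,q_y).$$

The triangle inequality through $w_y$ now gives $S_{\mathcal Y}\lesssim\kappa L^2(P+Q)$. By Lemma 4 and the arithmetic-geometric mean inequality,

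$$\sum_ym_y\nu_y[D_y]\le P+Q+W,\qquad W=O(L^3\Omega_*+L^6\kappa rT),$$

where $W$ is the same in all rounds.

Write $G(p)=\mathcal L(p)-\mathcal L(q)$. Substituting in (5) cancels $Q$ and leaves $G(p)\le2P+W$. Lemma 2 then gives

$$G(\bar w)\le G(p)-P+4\le\tfrac12G(p)+\tfrac12W+4 .$$

Initially $G\le m\ln|\mathcal X|$. After $R$ rounds, $G\le\ln|\mathcal X|+W+8$. The classes removed in Section 2 add $O(TL^2)$. ■

To illustrate the theorem, take $T$ species with $n$ records each. Suppose that half follow a highland pattern and half a lowland pattern, both with parameters of $\ell_1$ norm at most $B$. Dividing the bounds by $m=nT$ gives the average excess relative entropy. Omitting logarithms, we obtain the following.

| Estimator | Given the groups | Polynomial time | Bound |
|---|---|---|---|
| Separate maxent | no | yes | $B/\sqrt n$ |
| Theorem 5 | no | yes | $B/(\sqrt n\,T^{1/4})+\kappa/n$ |
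| Theorem 6 (below) | no | no | $B/\sqrt{nT}+1/n$ |
| HME | yes | yes | $B/\sqrt{nT}$ |

If the halves are subdivided further, the two top-level effects keep the same cost. Each new effect is charged according to the size of its own group, and $r$ increases.

Theorem 5 also gives a bound for groups that overlap arbitrarily. Fix any ordering of the classes, and suppose that group $k$ is a union of $j_k$ intervals. Treating these intervals as separate groups multiplies the term of $k$ in $\Omega_*$ by at most $\sqrt{j_k}$. The number $|\mathcal K|$ then counts the intervals.

## 5. A Prior over Hierarchies

If computation is unrestricted, the factor $T^{1/4}$ can be removed by averaging over hierarchies. The argument combines two standard devices: progressive mixtures (Yang & Barron, 1999) and randomized rounding in the style of Maurey (Pisier, 1981).

**Theorem 6.** *There is an estimator, given no groups, such that for all distributions $\pi_y$ and all models,*

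$$\mathbf E\,\mathcal L(\hat p)\le\mathcal L(q)+\big(1+\ln(3T^2d)\big)\,\Omega+\ln T!+1 .$$

*Proof.* Let $\Gamma=3T^2d$. Define a prior by first ordering the classes uniformly at random. For every interval $I$ and feature $f$, independently draw an integer $j_{I,f}$, giving the value $j$ probability $\frac{\Gamma-1}{\Gamma+1}\Gamma^{-|j|}$. Set $\eta_{I,f}=j_{I,f}/\sqrt{m_I}$.

There are at most $\Gamma/3$ such integers, and $\ln\frac{\Gamma+1}{\Gamma-1}\le3/\Gamma$. So the negative log prior probability of any outcome is at most $\ln T!+1+\ln\Gamma\sum|j_{I,f}|$.

Process the samples in a fixed order. Let $\hat p_y$ be the average of the $m_y$ posterior predictive distributions formed just before the samples of class $y$. The product of all predictive probabilities is at least the prior probability of any outcome times its likelihood. Take logarithms and expectations, and use convexity of RE. For every outcome, with distributions $q'$, this gives

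$$\mathbf E\,\mathcal L(\hat p)\le\mathcal L(q')+\ln T!+1+\ln\Gamma\sum_{I,f}|j_{I,f}|.\tag{7}$$

Given a model, choose a compatible ordering and merge each $\zeta_y$ into the effect of the interval $\{y\}$. This does not increase $\Omega$. Round each $\sqrt{m_I}\,\eta_{I,f}$ to an adjacent integer $j_{I,f}$, independently and without bias. Then both $\sum\mathbf E|j_{I,f}|$ and $\sum\mathrm{Var}\,j_{I,f}$ are at most $\Omega$.

Let $\epsilon_y(x)$ be the resulting change in the exponent of class $y$. It is a sum of independent centered terms bounded by one. Using Jensen's inequality and $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbf E\,\mathcal L(q')-\mathcal L(q)=\sum_ym_y\,\mathbf E\ln q_y[e^{\epsilon_y}]\le\sum_ym_y\sum_{I\ni y}\sum_f\frac{\mathrm{Var}\,j_{I,f}}{m_I}\le\Omega .$$

Averaging (7) over the rounding completes the proof. ■

## 6. Computational Lower Bounds

We use two hardness assumptions. Each says that no randomized polynomial-time test has both error probabilities tending to zero along a sequence of growing instances of the stated kind.

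- **Planted clique (PC).** Distinguish the random graph $G(M,1/2)$ from the same graph with a clique planted on $o(\sqrt M)$ random vertices.
- **Partite bipartite planted clique (BPC).** The rows of an $M\times d$ matrix of fair bits are divided into $t$ known parts of equal size. Distinguish this matrix from one in which a $t\times s$ submatrix is set to ones. The submatrix uses one random row from each part and $s$ random columns. Here $t=o(\sqrt M)$, $s=o(\sqrt d)$, and $M$ and $d$ are polynomially related.

The second is the $k$-BPC assumption in Conjecture 2.3 of Brennan and Bresler (2020).

We also use two known transformations (Ma & Wu, 2015; Brennan et al., 2018; Brennan & Bresler, 2020).

The first, a *rejection kernel*, turns bits into Gaussians. Let $\mu=1/\ln T$. Given a bit, repeatedly draw $z\sim N(0,1)$ and a coin that equals one with probability $\min\{1,\tfrac12e^{\mu z-\mu^2/2}\}$. Output $z$ when the coin agrees with the bit, stopping after $\lceil\ln^2T\rceil$ trials. The cap at one is active only when $z>(\ln2)/\mu$. So, up to total variation $T^{-c'\ln T}$ for a constant $c'>0$, a fair bit becomes $N(0,1)$ and a one becomes $N(\mu,1)$.

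The second is a *rotation*. Suppose $U$ has orthonormal columns, $z\sim N(\vartheta,I)$, and $z'$ is fresh standard Gaussian noise. Then $Uz+(I-UU^\top)z'\sim N(U\vartheta,I)$.

The next lemma converts a density estimator into a test. Its sample space has polynomial size, which matters because our estimators may run in time polynomial in $|\mathcal X|$.

**Lemma 7.** *Let $T\to\infty$ and $\sigma\to\infty$, let $d$ and $s$ be polynomially bounded in $T$, and let $0<\theta\le1$. Let $\mathcal S$ be a set of matrices $\Theta\in\{0,\pm\theta\}^{T\times d}$, each with at most $s$ nonzero entries per row and with $\|\Theta\|_F^2\ge\sigma$. There is a number $a\in[\theta/(2s),2\theta/s]$ with the following property.*

*Consider the instances with $d$ binary features, $m_y=s^2$, $|\mathcal X|=m^4$ and $\pi_y=q_{\lambda_y}$, where $\lambda_{y,f}=a\,\mathrm{sign}\,\Theta_{y,f}$ and $\Theta\in\mathcal S$. Suppose a polynomial-time estimator has $\mathbf E\,\mathcal L(\hat p)=o(\sigma)$ uniformly on these instances. Then a polynomial-time test, given independent observations $N(\Theta_{y,f},1)$, distinguishes $\Theta=0$ from $\Theta\in\mathcal S$ with error $o(1)$.*

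*Proof.* Put $n=s^2$ and $N=m^4$.

*Generating the instance.* Rotate each observation into $2n$ independent copies of $N(\Theta_{y,f}/\sqrt{2n},1)$, and record whether each is positive. The resulting bits have log odds $a\,\mathrm{sign}\,\Theta_{y,f}$, with $a$ in the stated range.

Class $y$ now has $2n$ independent vectors in $\{0,1\}^d$. Their density relative to the uniform distribution is $\rho_y(z)\propto e^{\lambda_y\cdot z}$. Since $\|\lambda_y\|_1\le2$, this density is bounded above and below by positive constants.

Assign these $2m$ vectors to distinct random points of $\mathcal X=\{1,\dots,N\}$ as their feature vectors $F(x)$. Give all other points independent uniform feature vectors. The chosen points are the samples.

Compare this with an *ideal* experiment, in which the whole table $F$ is uniform and each class then draws $2n$ samples from $q_{\lambda_y}$. Let $Z_y=u[\rho_y\circ F]$. For a table $F$ and distinct sample points $x_i$ with classes $y_i$, the ideal and the generated probabilities are, respectively,

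$$2^{-Nd}\prod_{i=1}^{2m}\frac{\rho_{y_i}(F(x_i))}{NZ_{y_i}}\qquad\text{and}\qquad2^{-Nd}\prod_{i=1}^{2m}\frac{\rho_{y_i}(F(x_i))}{N-i+1}.$$

Call a table *typical* if, for all $y$, the averages of $\rho_y$ and $\sqrt{\rho_y}$ over the table are within $N^{-1/3}$ of their expectations. In the ideal experiment, the table is typical with probability $1-o(1)$ by Hoeffding's inequality. The samples are distinct with probability $1-O(m^2/N)$.

On these events the two probabilities have ratio $1+O(mN^{-1/3})=1+o(1)$. The experiments are therefore within $o(1)$ in total variation, and we may analyze the ideal one.

*The test.* Train the estimator on $n$ samples per class. Let $\Lambda$ be the sum of $\ln(\hat p_y(x)/u(x))$ over the remaining samples. If $\Theta=0$, then $\mathbf Ee^\Lambda=1$. So $\Lambda$ exceeds any fixed positive multiple of $\sigma$ with probability $o(1)$.

If $\Theta\in\mathcal S$, write $\Lambda=\Lambda_1-\Lambda_2$, where $\Lambda_1$ sums $\ln(\pi_y/u)$ and $\Lambda_2$ sums $\ln(\pi_y/\hat p_y)$. Each nonzero entry of $\lambda_y$ contributes a factor at most $1-c_0a^2$ to the uniform expectation of $\sqrt{\rho_y}$, for an absolute $c_0>0$. Also $na^2\ge\theta^2/4$. Given a typical table, it follows that

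$$\mathbf Ee^{-\Lambda_1/2}=\prod_y\Big(\frac{u[\sqrt{\rho_y\circ F}]}{\sqrt{Z_y}}\Big)^n\le(1+o(1))\,e^{-c_1\sigma}$$

for an absolute $c_1>0$. Hence $\Lambda_1\ge c_1\sigma$ with probability $1-o(1)$.

Next, $\mathbf E\Lambda_2=\mathbf E\,\mathcal L(\hat p)=o(\sigma)$ and $\mathbf Ee^{-\Lambda_2}\le1$. Thus $\mathbf E\max\{\Lambda_2,0\}\le o(\sigma)+1$. By Markov's inequality, comparing $\Lambda$ with $c_1\sigma/2$ gives the required test. ■

Call an instance *regular* if the sample sizes are equal and $\pi_y=q_y$ for a model with disjoint groups and $\|\lambda_y\|_1\le2$ for all $y$. Regular instances have $\kappa\le e^4$. In the next theorem, take $\delta=1/2$ in the definition of $L$.

**Theorem 8.** *Fix $\gamma>0$ and $C\ge1$.*

*(a) Assume BPC, and fix $\beta\in(0,1]$. No polynomial-time estimator satisfies*

$$\mathbf E\,\mathcal L(\hat p)\le L^C\big(T^{-\gamma}\,\Omega_*+T^C\big)$$

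*on all regular instances with no individual effects and exactly two groups, of equal size between $T^\beta/4$ and $T^\beta$. For $\beta=1$, this holds even if the groups are two halves of $\mathcal Y$.*

*(b) Assume PC. No polynomial-time estimator satisfies $\mathbf E\,\mathcal L(\hat p)\le L^C(T^{1/4-\gamma}\,\Omega+T)$ on all regular instances.*

*Proof.* We may assume that $\gamma<1/4$ and that $C$ is an integer. The instances constructed below have $L=O(\ln T)$, and implied constants may depend on $C$.

(a) Let $T$ be a power of two, and put $M=T/2$, $s=T^{C+1}$ and $d=s^3$. Let $z$ be the largest power of two not exceeding $M^\beta$, and let $t$ be the largest not exceeding $M^{\min\{\beta,\,1/2-\gamma\}}$. Put $\ell=z/t$, which divides $M/t$.

Take a BPC matrix with parameters $M,d,t,s$, and apply the rejection kernel. Divide each part into blocks of $\ell$ rows. Each block contains at most one planted row. Rotate every column of every block by

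$$U=\frac1{\sqrt{2\ell}}\begin{pmatrix}H_\ell\\-H_\ell\end{pmatrix},$$

where $H_\ell$ is a Hadamard matrix. The result has $T$ rows.

In the null case its mean is zero. In the planted case, put $\theta=\mu/\sqrt{2\ell}$. On the $s$ planted columns, $z$ rows have mean $\theta$ and another $z$ rows have mean $-\theta$. All other means are zero. We apply Lemma 7 with $\sigma=ts\mu^2$.

The corresponding instances are regular and have two groups of size $z$. Each group has $zs^2$ samples and an effect of norm at most $2\theta$. Therefore

$$\Omega\le4s\theta\sqrt z\lesssim s\sqrt t.$$

Either $z=t$ or $\sqrt t\gtrsim T^{1/4-\gamma/2}$. In both cases $\omega(z)\lesssim T^{\gamma/2}\sqrt t$. It follows that $T^{-\gamma}\Omega_*\lesssim T^{-\gamma/2}st$. Also $T^C=s/T$. The assumed bound is thus $o(\sigma)$, and Lemma 7 contradicts BPC.

(b) Put $\ell=\lceil T^\gamma\rceil$, $M=T\ell$ and $J=\lceil T^{1/2+\gamma/4}\rceil=o(\sqrt M)$. Take a PC instance with $2M$ vertices and clique size $J$. Keep the adjacency matrix between the first and last $M$ vertices. In the planted case, with probability $1-o(1)$, the numbers of planted rows and planted columns both lie in $[J/3,J]$.

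Apply the rejection kernel. Cut the matrix into $\ell$ slabs of $T$ rows, and place the slabs side by side to form a $T\times\ell M$ matrix. We apply Lemma 7 with $\theta=\mu$, $s=\ell J$ and $\sigma=J^2\mu^2/9$. The planted rows of each slab form a group $k$, whose effect satisfies $s\|\eta_k\|_1\le2J$.

The expected number of pairs of planted rows that land in the same class is at most $J^2/T=O(T^{\gamma/2})$. So, with probability $1-o(1)$, at most $T^\gamma$ planted rows share their class with another. Remove those classes from the groups and represent their parameters as individual effects. The groups are now disjoint, and

$$\Omega\le2J\Big(\sum_k\sqrt{|k|}+T^\gamma\Big)\le2J\big(\sqrt{\ell J}+T^\gamma\big)\lesssim J\,T^{1/4+5\gamma/8}.$$

Both $T^{1/4-\gamma}\Omega$ and $T$ are $O(J^2T^{-\gamma/2})$. Let $\mathcal S$ consist of the mean matrices arising on these two likely events. On $\mathcal S$ the assumed bound is $o(\sigma)$, and Lemma 7 contradicts PC. ■

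Theorem 5 also holds in expectation for each fixed model: take $\delta=1/m$ and use $\hat p_y\ge u/m$ on the failure event. On the instances of part (a) it gives $O(L^3\Omega_*+L^6T)$. Under BPC, the factor $\omega(|k|)$ is therefore optimal up to $T^{o(1)}$ at every polynomial group size, even if a much larger additive term is allowed. Part (b) needs only the ordinary planted clique conjecture. It shows that the bound of Theorem 6 cannot be attained efficiently, even with $\Omega$ multiplied by $T^{1/4-\gamma}$.

## 7. Conclusion

We have measured what hierarchical maximum entropy gains from being told the hierarchy. With unlimited computation, the hierarchy is worth at most a logarithmic factor and $O(\ln T)$ per class. In polynomial time, it is worth at most a factor $T^{1/4}$, up to logarithms and the additive term of Theorem 5. Under BPC, this exponent cannot be improved.

Our lower bounds do not show that the factors $\kappa$ and $r$ in the additive term are necessary. These factors and the logarithms matter most for classes with very few samples. The estimator also solves large semidefinite programs, and we have not tested it on data. Reducing the additive term and finding a practical algorithm with the same guarantee remain open.
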